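# A Finite-Sample Comparison of Generative, Discriminative, and Pseudolikelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Jordan (2008) proved that, in a well-specified exponential family, a one-component likelihood estimator is asymptotically at least as good as any composite likelihood estimator with smaller neighborhoods. Their theorem fixes the dimension $d$ and sends the sample size $n$ to infinity. Under dimension-free moment and curvature conditions, we prove an exact finite-sample version. For the log-loss, the estimator that models more, given $n+Cd$ examples, has risk no larger than its competitor given $n$ examples, for every $n\ge Cd$. For a general smooth loss of effective dimension $\tau$, the head start is $Cd^2/\tau$. This order is optimal for every $\tau$ between $1$ and $d$. In particular, there is a well-specified three-node conditional random field in which pseudolikelihood beats the full conditional likelihood at every $n\ge Cd$.

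## 1. Introduction

A probabilistic model of an input $x$ and a structured output $y$ can be trained by joint likelihood, conditional likelihood, or pseudolikelihood (Besag, 1975). All three are composite likelihoods (Lindsay, 1988). We ask how they compare when the number of parameters $d$ is not negligible relative to the number of examples $n$.

**Existing results.** Liang and Jordan (2008) ordered the three asymptotic variances in the well-specified case: generative, then discriminative, then pseudolikelihood. Li et al. (2024) ordered the asymptotic variances of estimators that draw one mask per example, according to mask size. Both orderings concern a fixed model as $n\to\infty$.

Finite-sample upper bounds are known for composite likelihoods (Bradley and Guestrin, 2012), self-concordant losses (Ostrovskii and Bach, 2021), and logistic regression (Chardon et al., 2024). Bounds that hold up to constant factors cannot order two estimators with the same rate.

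The closest work is Spokoiny (2024), which follows the growing-dimension theory of Portnoy (1988). It gives two-sided risk bounds with the exact leading constant and fourth-order expansions. It also identifies the regimes $d\ll n$ for the whole parameter and $d^2\ll n$ for one coordinate. It assumes that the random part of the objective is linear in the parameter. This covers the generative estimator, for which we do not claim a new risk expansion. It excludes pseudolikelihood, whose Hessian depends on the labels. That dependence can reverse the comparison, as Section 4 shows.

**General result.** The risk of a regular composite likelihood estimator is $\tau/(2n)+O(d^2/n^2)$ as soon as $n\ge Cd$ (Theorem 1). The remainder has no logarithmic factor and no explicit dependence on the number of components.

**Specific conclusions.**

- The Liang–Jordan ordering holds exactly once the better estimator receives $O(d^2/\tau)$ extra examples (Theorem 2). This number does not grow with $n$.
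- For the log-loss, with $m=O(d)$ and all $n\ge m$,
$$\mathrm{Risk}_{n+2m}(\text{generative})\le \mathrm{Risk}_{n+m}(\text{discriminative})\le \mathrm{Risk}_{n}(\text{pseudolikelihood}).$$
- The order $d^2/\tau$ cannot be lowered (Theorems 4 and 5, Corollary 6).

Counting extra examples is the *deficiency* of Hodges and Lehmann (1970). It is known that maximum likelihood can be beaten at second order (Berkson, 1980) and when $d$ is proportional to $n$ (Bean et al., 2013). What is new here is a sharp, uniform bound on how much it can lose to any regular composite likelihood.

## 2. Estimators and neighborhoods

### 2.1 Composite likelihood estimators

Let $z=(x,y)$ range over a standard Borel space, and let $p_\theta(dz)\propto e^{\theta\cdot\phi(z)}p_0(dz)$ with $\theta\in\mathbb R^d$. We place the origin at the true parameter. Except in Section 3.3, the examples $Z_1,\dots,Z_n$ are i.i.d. from $p_0$.

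A *component* is a statistic $r$. The neighborhood of $z$ is the level set of $r$ that contains $z$. We write $r\supset r'$ if $r$ is a function of $r'$, so that its neighborhoods are larger. Finitely many components $r_j$ with weights $w_j>0$ define
$$\hat\theta=\arg\max_\theta\ \frac1n\sum_{i}\sum_j w_j\log p_\theta(Z_i\mid r_j(Z_i)).$$
The generative estimator has one constant component. The discriminative estimator has the single component $x$. Pseudolikelihood has the components $(x,y_{-j})$.

### 2.2 Exponential family quantities

The score, curvature, sensitivity and asymptotic variance are
$$g=\sum_jw_j\big(\phi-\mathbb E_0[\phi\mid r_j]\big),\qquad H=\sum_jw_j\operatorname{var}_0(\phi\mid r_j),$$
$$\Gamma=\mathbb EH,\qquad \Sigma=\Gamma^{-1}\operatorname{var}(g)\Gamma^{-1}.$$
Given $Z$, draw $Z'$ from $p_0(\cdot\mid r_j(Z))$ and put $\xi_j=\phi(Z')-\mathbb E_0[\phi\mid r_j(Z)]$.

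For a loss $R:\mathbb R^d\to[0,\infty]$, let $\tilde R=\min\{R(\hat\theta),1\}$, with $\tilde R=1$ if there is no unique maximizer. Define
$$\mathrm{Risk}_n(\hat\theta)=\mathbb E\tilde R.$$
Some truncation is needed because the maximizer may fail to exist with positive probability.

### 2.3 Regularity

An estimator and a loss are **$K$-regular** if, after a linear change of coordinates and a common rescaling of the weights, the following hold for all unit vectors $u$ and all $p\ge2$.

- **(R1)** $\Gamma\succeq I/K$.
- **(R2)** $\|u\cdot g\|_p\le Kp$, $\ \|u^\top Hu\|_p\le Kp$, and $\sum_jw_j\mathbb E|u\cdot\xi_j|^p\le(Kp)^p$.
- **(R3)** $|R(\theta)-\frac12\theta^\top B\theta-T(\theta,\theta,\theta)|\le K|\theta|^4$ for $|\theta|\le1/K$, where the matrix $B\succeq0$ and the trilinear form $T$ have operator norm at most $K$.

The *effective dimension* $\tau=\operatorname{tr}(B\Sigma)$ does not depend on the coordinates. Throughout, $C$ and $c$ are positive constants depending only on $K$. Note that $\tau\le Cd$.

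The excess log-loss is $R(\theta)=\mathbb E\log\mathbb E[e^{X}\mid x]$, where $X=\theta\cdot(\phi-\mathbb E[\phi\mid x])$. It satisfies (R3) with $B=\mathbb E\operatorname{var}(\phi\mid x)$ whenever $\|X\|_p=O(p|\theta|)$. Indeed, for $t=\mathbb E[e^X\mid x]-1\ge0$ we have $|\log(1+t)-t|\le t^2\le\mathbb E[X^4e^{2|X|}\mid x]$, and Taylor's theorem applies to $t$.

By Jensen's and Minkowski's inequalities, (R2) holds whenever $\sum_jw_j$ is bounded and $\phi$ is sub-Gaussian. On a finite space, every estimator with $\Gamma\succ0$ is regular for some $K$. Section 5 gives a family in which $K$ stays bounded while $d$ and $\sum_jw_j$ grow.

## 3. Finite-sample analysis

### 3.1 Overview

Put $\rho=\sqrt{d/n}$. The estimator differs from its linearization by about $\rho^2$, so a direct bound leaves an error of $\rho^3$ in the risk. For the log-loss, that would call for $\sqrt{nd}$ extra examples. We show that the terms of size $\rho^3$ have expectation $O(\rho^4)$.

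**Theorem 1 (risk).** For a $K$-regular estimator and loss, and all $n\ge Cd$,
$$\Big|\mathrm{Risk}_n(\hat\theta)-\frac{\tau}{2n}\Big|\le C\frac{d^2}{n^2},\qquad 
\mathbb E\Big|\tilde R-\frac\tau{2n}\Big|\le C\frac dn\Big(\sqrt{\frac dn}+\frac1{\sqrt d}\Big).$$

The proof is in Appendix A.

### 3.2 Well-specified case: comparing two estimators

**Theorem 2 (finite-sample comparison).** Let the model be well-specified. Let $\hat\theta_1$ have one component $r_1$, and let $\hat\theta_2$ have components $r_{2,j}$ with $r_1\supset r_{2,j}$ for all $j$. Suppose each estimator is $K$-regular with the loss $R$, possibly in different coordinates, and that $\tau_2>0$. Let $m$ be any integer with $m\ge Cd^2/\tau_2$. Then for all $n\ge m$ and $N\ge n+m$,
$$\boxed{\ \mathrm{Risk}_N(\hat\theta_1)\le\mathrm{Risk}_n(\hat\theta_2).\ }\tag{1}$$
At equal sample sizes $n\ge m$,
$$\mathrm{Risk}_n(\hat\theta_1)\le(1+m/n)\,\mathrm{Risk}_n(\hat\theta_2).$$
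If $\tau_1<\tau_2$, the factor $1+m/n$ can be dropped for $n\ge Cd^2/(\tau_2-\tau_1)$.

*Proof.* We first recall why $\Sigma_1\preceq\Sigma_2$, which is Liang and Jordan's inequality. Let $g^{(1)},g^{(2)}$ be the two scores. The difference $g^{(1)}-(\phi-\mathbb E[\phi\mid r_{2,j}])$ is a function of $r_{2,j}$. Hence $\operatorname{cov}(g^{(2)},g^{(1)})=\Gamma_2$. Since $\operatorname{var}(g^{(1)})=\Gamma_1$,
$$\Sigma_2-\Sigma_1=\operatorname{var}\big(\Gamma_2^{-1}g^{(2)}-\Gamma_1^{-1}g^{(1)}\big)\succeq0.$$
Thus $\tau_1\le\tau_2$.

Let $C_1$ be the constant of Theorem 1. Because $\tau_2=O(d)$, we can choose $C$ so that $m\ge C_1d$ and $m\tau_2\ge8C_1d^2$. For $n\ge m$ and $N\ge n+m$,
$$\mathrm{Risk}_n(\hat\theta_2)-\mathrm{Risk}_N(\hat\theta_1)\ge\frac{\tau_2}2\Big(\frac1n-\frac1{n+m}\Big)-\frac{2C_1d^2}{n^2}\ge\frac{m\tau_2-8C_1d^2}{4n^2}\ge0.$$
The remaining claims follow from $\mathrm{Risk}_n(\hat\theta_2)\ge\tau_2/(4n)$ and
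$$\mathrm{Risk}_n(\hat\theta_1)-\mathrm{Risk}_n(\hat\theta_2)\le\frac{\tau_1-\tau_2}{2n}+\frac{2C_1d^2}{n^2}.\qquad\square$$

**Corollary 3 (log-loss).** Suppose the generative, discriminative and pseudolikelihood estimators are $K$-regular with the excess log-loss. With $m=\lceil Cd\rceil$ and all $n\ge m$,
$$\mathrm{Risk}_{n+2m}(\hat\theta_g)\le\mathrm{Risk}_{n+m}(\hat\theta_d)\le\mathrm{Risk}_n(\hat\theta_p).$$
If either consecutive pair is trained on the same $n$ examples, then for $0<\eta\le1$,
$$\mathbb P\big(\tilde R_1>(1+\eta)\tilde R_2\big)\le \frac C\eta\Big(\sqrt{\frac dn}+\frac1{\sqrt d}\Big).$$

*Proof.* Here $B=\Sigma_d^{-1}$, so $\tau_p\ge\tau_d=d$, and Theorem 2 gives the first claim. The event in the second claim forces $|\tilde R_i-\tau_i/(2n)|>\eta\tau_2/(6n)$ for $i=1$ or $i=2$. Apply Markov's inequality and Theorem 1. $\square$

Thus, when $1\ll d\ll n$, the ordering holds approximately on most individual training sets.

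Without some regularity, no head start depending only on $d$ works. Take four points with probabilities $(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ and features $(0,1,-1,1)$. Let $r_2$ separate the last point from the others, and let $R(\theta)=\theta^2$. If every example is the first point, then $\hat\theta_2=0$ and $\hat\theta_g=-\frac12\log2$. For any fixed $n$ and $N$, (1) therefore fails when $\varepsilon$ is small.

### 3.3 Misspecified case

Let the data have an arbitrary law, and place the origin where $\mathbb Eg=0$. Conditional laws within neighborhoods are still those of the model, while outer expectations are taken over the data. The proof of Theorem 1 uses well-specification only through $\mathbb Eg=0$, so it applies unchanged.

For the discriminative estimator and the log-loss in excess of the best parameter, $B=\Gamma$. Under regularity, its risk is
$$\frac{\operatorname{tr}(\Gamma^{-1}\operatorname{var}g)}{2n}+O(d^2/n^2)\qquad(n\ge Cd).$$
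This is a finite-sample form of Liang and Jordan's fast rate.

## 4. Verifying that the rates are sharp

We use the log-loss and the losses $R_k(\theta)=\frac12(\theta_1^2+\dots+\theta_k^2)$ for $1\le k\le d$. Both models below are well-specified. They have sub-Gaussian features, bounded total weight and $\Gamma\succeq I/2$, so $K$ is an absolute constant. All constants in this section are absolute.

### 4.1 Pseudolikelihood can beat the discriminative estimator

Under $p_0$, let $x\sim N(0,I_d)$ be independent of $y\in\{\pm1\}^3$. Give each of the two constant labelings probability $1/4$, and each other labeling probability $1/12$. This is an Ising triangle with fixed couplings. Put
$$s=(y_1+y_2+y_3)/\sqrt5,\qquad\phi(x,y)=s\,x.$$

**Theorem 4.** In this model, for the log-loss, every $d$, and every $n\ge Cd$,
$$\mathrm{Risk}_n(\hat\theta_d)-\mathrm{Risk}_n(\hat\theta_p)=\frac{d(d+2)}{40n^2}+O\big((d/n)^{5/2}\big).$$
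Moreover, for the log-loss and for each $R_k$,
$$\mathrm{Risk}_N(\hat\theta_d)>\mathrm{Risk}_n(\hat\theta_p)\qquad\text{whenever } n\le N\le n+d/40.$$
Both estimators have $\Sigma=I$.

The proof is in Appendix B. The remainder in Theorem 1 is therefore optimal. Also, when $d/n$ is a small positive constant, the ratio of the two risks stays bounded away from $1$, on the side opposite to the asymptotic ordering.

### 4.2 The discriminative estimator can beat the generative estimator

Under $p_0$, let $x$ be uniform on $\{0,1\}$ and independent of $y\sim N(0,I_d)$. Put
$$\phi=(y_1+x,\ xy_2,\ \dots,\ xy_d).$$
Then $\Sigma_g=\operatorname{diag}(\frac45,2,\dots,2)$ and $\Sigma_d=\operatorname{diag}(1,2,\dots,2)$. The generative estimator is strictly better in the limit.

**Theorem 5.** For the loss $R_k$, we have $\mathrm{Risk}_n(\hat\theta_d)\le2k/n$ for all $n$, while
$$\mathrm{Risk}_N(\hat\theta_g)\ge cd^2/N^2\qquad\text{for } d\le N\le cd^2.$$

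*Proof.* Write $\theta=(\alpha,\beta)$ with $\alpha\in\mathbb R$, and let $n_1$ count the examples with $x=1$.

The discriminative estimator takes $\hat\alpha$ to be the mean of $y_1$, and $\hat\beta$ to be the mean of $(y_2,\dots,y_d)$ over the examples with $x=1$. Since $\mathbb E[1/n_1;\,n_1\ge1]\le4/n$, its risk is at most $1/(2n)+2(k-1)/n+2^{-n}\le2k/n$.

For the generative estimator, the log-partition function is $\alpha^2/2+\log\{(1+e^{\alpha+|\beta|^2/2})/2\}$. Write the sample mean of $\phi$ as $(\frac12+\zeta,b)$, and let $\sigma$ be the logistic function. A maximizer satisfies
$$\alpha+\pi=\tfrac12+\zeta,\qquad\pi\beta=b,\qquad\pi=\sigma(\alpha+|\beta|^2/2).$$
Hence $|\beta|\ge|b|$. Since $\sigma$ is increasing and $\frac14$-Lipschitz,
$$\sigma(|b|^2/2)-\tfrac12\le|\zeta|+\tfrac54|\alpha|.$$

Given the inputs, $|b|^2$ has the law of $(n_1/N^2)\chi^2_{d-1}$. The stated range of $N$ is empty unless $d\ge1/c$, so we may assume $d$ is large. Then $|b|^2\ge d/(4N)$ with probability at least $1/4$, and on this event the left side above is at least $d/(40N)$. By Chebyshev's inequality,
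$$\mathbb P\big(|\zeta|>d/(80N)\big)\le8000N/d^2\le1/8.$$
So with probability at least $1/8$, either there is no maximizer or $|\hat\alpha|\ge d/(100N)$. $\square$

For one coordinate and $d\ll n\ll d^2$, the generative estimator is thus worse by an unbounded factor.

**Corollary 6 (optimal head start).** For all $1\le k\le d$, there is an instance of Theorem 2 with $K$ absolute and $k\le\tau_2\le2k$ in which (1) can hold for all $n\ge m$ only if $m\ge cd^2/k$.

*Proof.* Use the loss $R_k$, and let $n=\lfloor c'd^2/k\rfloor$ for a small absolute $c'$. If $n\ge d$, Theorem 5 violates (1) for every $N\in[n,2n]$, which rules out all $m\le n$. Otherwise $d>c'd^2/k$, and Theorem 4 rules out all $m\le d/40$. $\square$

## 5. Application: Ising models

Let $y\in\{\pm1\}^\ell$, with no input, and take all $d=\binom\ell2$ features $y_jy_k$. Let $p_0(y)\propto e^{y^\top Jy/2}$, where $J$ is symmetric with zero diagonal and $\max_j\sum_k|J_{jk}|\le1-\eta$ for some $\eta>0$.

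**Proposition 7.** Maximum likelihood and pseudolikelihood are $K$-regular with the log-loss, with $K$ depending only on $\eta$. Hence (1) holds with $m=O_\eta(\ell^2)$.

*Proof.* Let $\nabla_kf$ be the change in $f$ when $y_k$ is flipped. Götze et al. (2019, Proposition 1.1) prove a logarithmic Sobolev inequality and a moment inequality for these measures. Together they give, for all $f$ and $p\ge2$,
$$\|f-\mathbb Ef\|_p\le C_\eta\sqrt p\,\big\||\nabla f|\big\|_p.\tag2$$

Put $\epsilon_j=y_j-\tanh((Jy)_j)$ and $D=I+(|J_{jk}|)_{jk}$. The row sums and operator norm of $D$ are at most $2$. Flipping $y_k$ changes $\epsilon_j$ by at most $2D_{jk}$. By (2), both $v\cdot y$ and $v\cdot\epsilon$ have $L^p$ norm at most $C\sqrt p\,|v|$.

Identify a unit vector $u$ with a symmetric zero-diagonal matrix $A$, so that $\|A\|_F^2=2$. For pseudolikelihood with unit weights,
$$u\cdot g=\epsilon^\top Ay,\qquad u^\top Hu=\sum_j\operatorname{sech}^2((Jy)_j)\,(Ay)_j^2,\qquad|u\cdot\xi_j|\le2|(Ay)_j|.$$
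Summing over the rows of $A$ gives the last two bounds of (R2). It also shows that $|Ay|$ and $|A\epsilon|$ have $L^p$ norm at most $C\sqrt p$. The discrete product rule gives
$$|\nabla(u\cdot g)|\le2|A\epsilon|+4|Ay|+8\|A\|_F,\qquad|\nabla(u\cdot\phi)|=2|Ay|.$$
So (2) yields the first bound of (R2), all of (R2) for maximum likelihood, and (R3).

For (R1), note that
$$\mathbb E[(v\cdot y)(v\cdot\epsilon)]=\sum_jv_j^2\,\mathbb E\epsilon_j^2\ge\operatorname{sech}^2(1)|v|^2.$$
By Cauchy–Schwarz, $\mathbb E(v\cdot y)^2\ge c|v|^2$, and so $u^\top\Gamma_pu\ge c$. Since $\operatorname{cov}(u\cdot\phi,u\cdot g)=u^\top\Gamma_pu$, Cauchy–Schwarz also gives $\operatorname{var}(u\cdot\phi)\ge c$. $\square$

## 6. Summary

For regular, well-specified models, modeling more of the data costs at most $O(d^2/\tau)$ examples, and this order is attained. The cost is linear in $d$ for the log-loss and quadratic in $d$ for a single parameter.

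The constants depend on $K$, and through (R1) on how well the smaller neighborhoods identify the parameter. The log-loss lower bound uses a competitor with several components. We have not determined whether the generative–discriminative pair alone needs order $d$ extra examples under the log-loss.

## Appendix A. Proof of Theorem 1

The proof uses three standard devices: convex localization (see Chardon et al., 2024), truncated lower bounds on curvature (Mendelson, 2015), and leaving out one example (El Karoui et al., 2013). The additional ingredient is Lemma A(c). It controls the nonlinear part of the estimator through second moments only, so no uniform bound on empirical third derivatives is needed.

We may assume that $\rho=\sqrt{d/n}$ is below a small constant. With the data fixed, let $\mathbb E_{ij}$ average over the fresh draw $\xi$ for example $i$ and component $j$, and over an independent copy $\xi'$. Write
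$$\langle F\rangle=\frac1n\sum_{i,j}w_j\mathbb E_{ij}F,\qquad q_X=\frac{e^X}{\mathbb E_{ij}e^X}.$$
Let $\bar g$ and $\bar H=\langle\xi\xi^\top\rangle$ be the sample means of $g$ and $H$. The estimator minimizes the convex function
$$L(\theta)=\frac1n\sum_{i,j}w_j\log\mathbb E_{ij}e^{\theta\cdot\xi}-\theta\cdot\bar g,\qquad\nabla L(\theta)=\langle q_{\theta\cdot\xi}\,\xi\rangle-\bar g.$$
By (R2), $L$ is almost surely finite at each fixed $\theta$ with $|\theta|\le1/(2eK)$. Apply this to finitely many points whose convex hull contains the ball of half that radius. It follows that $L$ is almost surely smooth on a ball of radius $3c_0$, where $c_0=c_0(K)$.

### A.1 Inequalities within one neighborhood

**Lemma A.** Let $X,f,h$ be centered random variables, and let $q_X=e^X/\mathbb Ee^X$. Put
$$U=|X|+|f|,\qquad M=\mathbb E[U^4e^{2U}],\qquad J=\mathbb E[(q_{X+h}-q_X)h].$$
Whenever the expectations involved are finite, the following hold with an absolute constant $C$.

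- (a) $\mathbb E(q_X-1-X)^2\le CM$.
- (b) $\mathbb P(q_X<\frac12)\le CM$.
- (c) $|\mathbb E[f(q_{X+h}-X-h-X^2/2)]|\le C(M+J+\mathbb Eh^2)$.
- (d) $J\ge\frac1{16}\mathbb E[q_Xq_X'\min\{(h-h')^2,1\}]$, where primes denote an independent copy.

*Proof.* Write $q=q_X$ and $t=\mathbb Ee^X-1$. Then $0\le t\le\frac12\mathbb E[U^2e^U]\le\frac12\sqrt M$ and $q\le e^{|X|}$.

Let $\kappa=\log\mathbb E[qe^h]$ and $\delta=h-\kappa$, so that $q_{X+h}=qe^\delta$. Then $J=\mathbb E[q(e^\delta-1)\delta]$ is the sum of the two Kullback–Leibler divergences between these densities. In particular,
$$0\le\kappa-\mathbb E[qh]\le J.\tag3$$

(a) We have $q-1-X=\{e^X-1-X-t(1+X)\}/(1+t)$. Now use $\mathbb E(e^X-1-X)^2\le M$ and
$$\Big(\frac t{1+t}\Big)^2(1+\mathbb EX^2)\le t^2+t\,\mathbb EX^2\le M.$$

(b) If $t>1/4$, then $M>1/4$. Otherwise $q<1/2$ forces $|X|>\log(8/5)$, and Markov's inequality applies.

(c) Since $\mathbb E[fq]=\mathbb E[f(e^X-1)]/(1+t)$, Taylor's theorem gives
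$$|\mathbb E[f(q-X-X^2/2)]|\le M+t\,\mathbb E[U^2e^U]\le2M.$$
It remains to bound $\Delta=\mathbb E[f\{q(e^\delta-1)-h\}]$.

Suppose first that $M>1$ or $J>1$. Separating the cases $\delta\ge|f|$ and $\delta<|f|$ gives
$$|f||e^\delta-1|\le\delta(e^\delta-1)+|f|e^{|f|}.$$
Hence $|\Delta|\le J+\mathbb Eh^2+C(1+M)$. This suffices because $1\le M+J$.

Now suppose that $M\le1$ and $J\le1$. Then $\mathbb Eq^2\le C$, so (3) gives
$$\mathbb E\delta^2=\mathbb Eh^2+\kappa^2\le C(J+\mathbb Eh^2).$$
Because $f$ is centered,
$$\Delta=\mathbb E[f(q-1)\delta]+\mathbb E[fq(e^\delta-1-\delta)].$$
Since $|q-1|\le Ue^U+t$, the first term has absolute value at most $CM+\mathbb E\delta^2$. In the second term, $|f|q(e^\delta-1-\delta)$ is bounded pointwise as follows.

| Case | Upper bound |
|---|---|
| $\delta\ge0$, and $\lvert f\rvert\le\max\{1,\delta\}$ | $q\delta(e^\delta-1)$ |
| $\delta\ge0$, and $\lvert f\rvert>\max\{1,\delta\}$ | $Ue^U\le U^4e^{2U}$ |
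| $\delta<0$, and $U\le1$ | $2\delta^2$ |
| $\delta<0$, and $U>1$ | $Ue^U\lvert\delta\rvert\le\delta^2+U^4e^{2U}$ |

Taking expectations proves (c).

(d) Let $\tilde h=h-\mathbb E[qh]$. By (3) and the inequality $e^x\ge1+x+\frac13\min\{x^2,1\}$,
$$J\ge\log\mathbb E[qe^{\tilde h}]\ge\tfrac14\mathbb E[q\min\{\tilde h^2,1\}].$$
Finally, $\min\{(h-h')^2,1\}\le2\min\{\tilde h^2,1\}+2\min\{\tilde h'^2,1\}$. $\square$

### A.2 Localization

Fix a large $\lambda=\lambda(K)$, and a small $\varepsilon=\varepsilon(K)$ to be specified in Lemma C. Put
$$F(u)=\big\langle\min\{(u\cdot(\xi-\xi'))^2,\lambda^2\}\big\rangle.$$
Let $G_0$ be the event that

1. $|\bar g|\le\varepsilon$, and $|\bar g-g_i/n|\le\varepsilon$ for all $i$;
2. $\|\bar H-\Gamma\|\le1$;
3. $F(u)\ge1/(8K)$ for all unit vectors $u$.

Bernstein's inequality and a $\frac14$-net show that each of $|\bar g|$, $|\bar g-g_i/n|$ and $\|\bar H-\Gamma\|$ exceeds $t$ with probability at most $2\cdot9^de^{-cn\min(t,t^2)}$. In particular, each has $L^p$ norm at most $C_p\rho$.

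For condition 3, $F(u)$ is an average of i.i.d. terms lying in $[0,2u^\top H_iu]$. Since $\min\{x^2,\lambda^2\}\ge x^2-x^4/\lambda^2$, its mean is at least $2/K-C/\lambda^2\ge1/K$. Hence $F(u)\ge1/(2K)$ except with probability $2e^{-cn}$. Under condition 2, $\sqrt F$ is Lipschitz with constant $(2\|\bar H\|)^{1/2}\le C$, so a net of size $C^d$ suffices. Altogether,
$$\mathbb P(G_0^c)\le Ce^{-cn}\qquad(n\ge Cd).$$

**Lemma B.** Let $\pi(b)=\langle\mathbf 1\{q_{b\cdot\xi}<\frac12\}\rangle$. There is $c_1>0$ such that the following holds on $G_0$. If $|b|$, $\pi(b)$ and $|\nabla L(b)|$ are all at most $c_1$, then $L$ has a unique minimizer $\hat\theta$, with $\nabla L(\hat\theta)=0$ and $|\hat\theta-b|\le C|\nabla L(b)|$.

*Proof.* Shrink $c_0$ so that $c_0\le1/\lambda$, and take $c_1\le c_0$ small. For a unit vector $u$ and $0<t\le c_0$, Lemma A(d) gives
$$tu\cdot\big(\nabla L(b+tu)-\nabla L(b)\big)\ge\frac{t^2}{64}\big(F(u)-2\lambda^2\pi(b)\big)\ge\frac{t^2}{1024K}.\tag4$$
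If $c_1<c_0/(1024K)$, the outward derivative of $L$ is positive on the sphere of radius $c_0$ about $b$. So $L$ has a stationary point inside this sphere, and it is a global minimizer by convexity.

Condition 3 implies $\bar H\succ0$. Exponential tilting preserves null sets, so the Hessian is also positive definite at the minimizer. This gives uniqueness. Applying (4) with $tu=\hat\theta-b$ gives the bound. $\square$

### A.3 Leaving out one example

Define
$$a=\Gamma^{-1}\bar g,\qquad v=\Gamma^{-1}Ba,\qquad U=|a\cdot\xi|+|v\cdot\xi|,\qquad\bar M=\langle U^4e^{2U}\rangle.$$
Write $a=A_1\bar g$ and $v=A_2\bar g$, where $\|A_1\|,\|A_2\|\le C$.

Let $\mu$ be the measure given by $\mu(F)=\sum_jw_j\mathbb E\,\mathbb E_{1j}F$. By exchangeability, $\mathbb E\langle F\rangle=\mu(F)$ for the quantities below. The vector $\tilde g=\bar g-g_1/n$ is independent of $(Z_1,\xi)$, and
$$\xi\cdot A_k\bar g=\xi\cdot A_k\tilde g+O(S),\qquad S=|g_1||\xi|/n.\tag5$$

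**Lemma C.** For $p\ge2$, the $L^p(\mu)$ norms of $\xi\cdot A_k\tilde g$ and $U$ are at most $C_p\rho$, and that of $S$ is at most $C_p\rho^2$. If $\varepsilon$ is small enough, then $\mathbb E[\bar M;G_0]\le C\rho^4$.

*Proof.* By independence and (R2),
$$\|\xi\cdot A_k\tilde g\|_{L^p(\mu)}\le C_p\rho,\qquad\|(\xi\cdot A_k\tilde g)\mathbf 1_{|\tilde g|\le\varepsilon}\|_{L^p(\mu)}\le C\varepsilon p.$$
For a standard Gaussian vector $\gamma$,
$$\mu(|\xi|^p)\,\mathbb E|\gamma_1|^p=\mathbb E\,\mu(|\gamma\cdot\xi|^p)\le(Kp)^p\,\mathbb E|\gamma|^p.$$
Hence $\mu(|\xi|^p)\le(Cp(d+p))^{p/2}$. The same argument gives this bound for $\mathbb E|g|^p$. Also $\|\operatorname{tr}H\|_2\le Cd$. Therefore, by Cauchy–Schwarz,
$$\mu(S^p)\le n^{-p}\,\mu(|\xi|^{2p-2})^{1/2}\,\mathbb E[\operatorname{tr}(H)|g|^{2p}]^{1/2}\le\big(Cp(d+p)/n\big)^p.$$
Together with (5), this proves the first assertion.

Assume $d/n\le\varepsilon$. For $p\le d$, the last display gives $\|S\|_{L^p(\mu)}\le C\varepsilon p$. For $p>d$, we use $S\le2\varepsilon|\xi|$ on $G_0$ to get the same bound for $S\mathbf 1_{G_0}$. Thus
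$$\|U\mathbf 1_{G_0}\|_{L^p(\mu)}\le C\varepsilon p\qquad\text{for all }p\ge2,$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, summing the exponential series gives $\mu(U^2e^{4U};G_0)\le C$. Since $U^4e^{2U}\le U^4+2U^5e^{2U}$,
$$\mathbb E[\bar M;G_0]\le\mu(U^4)+2\mu(U^8)^{1/2}\mu(U^2e^{4U};G_0)^{1/2}\le C\rho^4.\qquad\square$$

### A.4 Expanding the loss

Put $D=\bar H-\Gamma$ and $\Xi=(\|D\|+|a|)^4+\bar M$. Let $G=G_0\cap\{\Xi\le\varepsilon'\}$ for a small constant $\varepsilon'$. By Lemma C and Markov's inequality,
$$\mathbb E[\Xi;G_0]\le C\rho^4,\qquad\mathbb P(G^c)\le C\rho^4.$$

*Step 1: the error of the linearization.* We have
$$\nabla L(a)=Da+\big\langle(q_{a\cdot\xi}-1-a\cdot\xi)\,\xi\big\rangle.$$
Since $|\langle F\xi\rangle|^2\le\|\bar H\|\langle F^2\rangle$ for any $F$, Lemma A(a) gives $|\nabla L(a)|^2\le C\Xi$ on $G$. Lemma A(b) gives $\pi(a)\le C\Xi$. So Lemma B applies on $G$. The error $e=\hat\theta-a$ satisfies
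$$|e|^2\le C\Xi,\qquad\langle(e\cdot\xi)^2\rangle\le C\Xi,\qquad e\cdot\big(\nabla L(\hat\theta)-\nabla L(a)\big)\le C\Xi.\tag6$$

*Step 2: the cross term.* Apply Lemma A(c) in each neighborhood with $X=a\cdot\xi$, $f=v\cdot\xi$ and $h=e\cdot\xi$, and sum with weights $w_j/n$. The terms $J$ sum to the last quantity in (6). Since $v\cdot\nabla L(\hat\theta)=0$, we obtain
$$v^\top\Gamma a=v^\top\bar H(a+e)+\tfrac12\langle(v\cdot\xi)(a\cdot\xi)^2\rangle+O(\Xi).$$
Now $v^\top\Gamma e=a^\top Be$ and $v^\top De=O(\Xi)$. By (R3) and (6),
$$R(\hat\theta)=\tfrac12a^\top Ba+a^\top Be+T(a,a,a)+O(\Xi),$$
which is less than $1$ if $\varepsilon'$ is small. So on $G$,
$$\tilde R=\tfrac12a^\top Ba+Q+O(\Xi),\qquad Q=T(a,a,a)-v^\top Da-\tfrac12\langle(v\cdot\xi)(a\cdot\xi)^2\rangle.\tag7$$

*Step 3: the bad event.* We have
$$|\langle(v\cdot\xi)(a\cdot\xi)^2\rangle|\le\|\bar H\|^{1/2}|v|\,\langle U^4\rangle^{1/2}.$$
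Hölder's inequality and Lemma C then give $\|Q\|_{4/3}\le C\rho^3$. Hence $\mathbb E[|Q|;G^c]\le C\rho^3\,\mathbb P(G^c)^{1/4}\le C\rho^4$. Likewise $\mathbb E[\tilde R+a^\top Ba;G^c]\le C\rho^4$. Since $\mathbb E[a^\top Ba]=\tau/n$,
$$\mathrm{Risk}_n(\hat\theta)=\frac\tau{2n}+\mathbb EQ+O(\rho^4).$$

*Step 4: the mean of $Q$.* In a trilinear form of three centered sample means, only terms with all three indices equal have nonzero expectation. Thus
$$|\mathbb ET(a,a,a)|\le Cn^{-2}\,\mathbb E|g|^3\le C\rho^4,$$
$$|\mathbb E[v^\top Da]|\le Cn^{-2}\,\mathbb E[|g|^2(1+\operatorname{tr}H)]\le C\rho^4.$$
In the last term of $Q$, split each of the three factors by (5). Every product containing a factor $O(S)$ contributes $O(\rho^4)$, by Hölder's inequality in $L^3(\mu)$ and Lemma C.

The remaining product is $(\xi\cdot A_2\tilde g)(\xi\cdot A_1\tilde g)^2$. Expanding $\tilde g$, only equal indices survive again. By (R2), its $\mu$-integral has absolute value at most $Cn^{-2}\,\mathbb E|g|^3\le C\rho^4$. This proves the first bound of the theorem.

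Finally, (7) and Step 3 give $\mathbb E|\tilde R-\frac12a^\top Ba|\le C\rho^3$, and
$$\operatorname{var}(a^\top Ba)\le\frac{2\operatorname{tr}((B\Sigma)^2)}{n^2}+\frac{C\,\mathbb E|g|^4}{n^3}\le\frac{Cd}{n^2}.$$
This proves the second bound. $\square$

## Appendix B. Proof of Theorem 4

**The two objectives.** Give each pseudolikelihood component weight $2$. For either estimator,
$$L(\theta)=\frac1n\sum_if_i(x_i\cdot\theta),$$
where $f_i$ depends only on the labels of example $i$. Its derivatives of each fixed positive order are bounded.

The variable $s^2$ equals $9/5$ on constant labelings and $1/5$ otherwise, each with probability $1/2$. Also $\mathbb E[y_1\mid y_2,y_3]=(y_2+y_3)/4$. It follows that $f_i'(0)=-s_i$ for both estimators.

Let $h=f''(0)$. For the discriminative estimator, $h=1$. For pseudolikelihood, $h=9/10$ on constant labelings and $11/10$ otherwise. So $\Gamma=\Sigma=I$ in both cases, while
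$$\mathbb E[s^2h]+3\,\mathbb Eh^2=\begin{cases}4&\text{(discriminative)},\\ 4-\frac1{20}&\text{(pseudolikelihood)}.\end{cases}\tag8$$

Conditional scores have mean zero, so $\mathbb E[e^{ts}f'(t)]=0$ for all $t$. Write $f^{(3)},f^{(4)}$ for derivatives at $0$. Differentiating three times gives
$$\mathbb E\big[f^{(4)}+3sf^{(3)}+3s^2h-s^4\big]=0.\tag9$$

**A second-order approximation.** Put
$$a=\bar g,\qquad D=\bar H-I,\qquad b=-Da,\qquad\alpha_i=x_i\cdot a,\qquad\beta_i=x_i\cdot b.$$
Both $\tilde g$ and $\tilde D=D-h_1x_1x_1^\top/n$ are independent of the first example, and
$$\alpha_1=x_1\cdot\tilde g+\frac{s_1|x_1|^2}n,\qquad-\beta_1=x_1\cdot\tilde D\tilde g+\frac{s_1x_1^\top\tilde Dx_1}n+\frac{h_1|x_1|^2\alpha_1}n.\tag{10}$$
Hence, in every $L^p$, the quantities $|a|$ and $\alpha_i$ are $O(\rho)$, while $|b|$ and $\beta_i$ are $O(\rho^2)$.

Next consider
$$Y=\frac1n\sum_if_i^{(3)}\alpha_i^2x_i=\frac1{n^3}\sum_{i,j,l}f_i^{(3)}s_js_l(x_i\cdot x_j)(x_i\cdot x_l)x_i.$$
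We claim that $\mathbb E|Y|^2\le C\rho^6$. Condition on the labels. Two summands are orthogonal unless they are odd functions of the same set of inputs. Split the triple sum into three parts.

- The terms with distinct indices each have second moment $O(d^3)$, and each is orthogonal to all but at most six of them.
- The terms with $j=l$, grouped by $i$, form $n$ orthogonal vectors, each with second moment $O(n^2d^3)$.
- The remaining terms sum to $2\sum_ls_lW_lx_l$, where $W_l=\sum_{i\ne l}f_i^{(3)}s_i|x_i|^2x_ix_i^\top$. These $n$ vectors are orthogonal, and $\mathbb E\|W_l\|_F^2=O(n^2d^3+nd^4)$.

Each part has second moment $O(n^3d^3)$, which proves the claim.

Let $N_i(t)=f_i'(t)+s_i-h_it$. Then $N_i(0)=0$, $|N_i'(t)|\le C\min\{|t|,1\}$, and
$$\nabla L(\theta)=\bar H\theta-a+\frac1n\sum_iN_i(x_i\cdot\theta)x_i.$$
Now let $G=G_0\cap\{|a|\le\varepsilon'\}$ for a small $\varepsilon'$, so that $\mathbb P(G^c)\le Ce^{-cn}$. On $G$ we have $|b|\le|a|$ and $n^{-1}\sum_ix_ix_i^\top\preceq3I$. Hence $|\nabla L(a+b)|\le C|a|$. Also $\pi(\theta)\le C|\theta|^2$, because $q_{\theta\cdot\xi}<\frac12$ requires $|x_i\cdot\theta|\ge c$. So Lemma B applies at $a+b$. Moreover,
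$$\nabla L(a+b)=Db+\tfrac12Y+\frac1n\sum_i\big\{N_i(\alpha_i+\beta_i)-\tfrac12f_i^{(3)}\alpha_i^2\big\}x_i,$$
and each term has $L^2$ norm $O(\rho^3)$ on $G$. Therefore, on $G$,
$$\hat\theta=a+b+\omega,\qquad|\omega|\le C\varepsilon',\qquad\mathbb E[|\omega|^2;G]\le C\rho^6.$$

**Expanding the squared norm.** Write $V\approx V'$ if $\mathbb E[|V-V'|;G]\le C\rho^5$. For real $\alpha,\beta,\gamma$, separating the cases $|\alpha|\le1$ and $|\alpha|>1$ gives
$$|\alpha|\,|N_i(\alpha+\beta+\gamma)-N_i(\alpha+\beta)|\le C|\gamma|\big(|\alpha||\alpha+\beta|+\alpha^2\big)+C\gamma^2.$$
Apply this with $\gamma=x_i\cdot\omega$, and then expand $N_i(\alpha_i+\beta_i)$ by Taylor's theorem. Since $Y\cdot b\approx0$,
$$\frac1n\sum_i\alpha_iN_i(x_i\cdot\hat\theta)\approx\frac1n\sum_i\Big(\tfrac12f_i^{(3)}\alpha_i^3+\tfrac16f_i^{(4)}\alpha_i^4\Big).$$
The equation $a\cdot\nabla L(\hat\theta)=0$ reads
$$a\cdot(\hat\theta-a)=b\cdot\hat\theta-\frac1n\sum_i\alpha_iN_i(x_i\cdot\hat\theta).$$
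Consequently,
$$|\hat\theta|^2\approx|a|^2+2a\cdot b+3|b|^2-\frac1n\sum_i\Big(f_i^{(3)}\alpha_i^3+\tfrac13f_i^{(4)}\alpha_i^4\Big).$$

**Taking expectations.** The right side is bounded in $L^2$, so its expectation over $G^c$ is exponentially small. Put $\nu=d(d+2)/n^2$. Up to errors $O(\rho^6)$,
$$\mathbb E|a|^2=\frac dn,\qquad\mathbb E[a\cdot b]=\frac d{n^2}-\nu\,\mathbb E[s^2h],\qquad\mathbb E|b|^2=\nu\,\mathbb Eh^2-\frac d{n^2},$$
$$\mathbb E[f_1^{(3)}\alpha_1^3]=3\nu\,\mathbb E[sf^{(3)}],\qquad\mathbb E[f_1^{(4)}\alpha_1^4]=3\nu\,\mathbb Ef^{(4)}.$$
The first line follows by expanding the sample means. In $\mathbb E|b|^2$, sign symmetry forces the two score indices to agree, and centering then forces the two Hessian indices to agree. Terms with all four indices equal contribute $O(\rho^6)$.

The second line follows from (10). Given $x_1$ and the labels, $x_1\cdot\tilde g$ is a centered Gaussian with variance $|x_1|^2\sum_{i\ge2}s_i^2/n^2$.

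Combining these values with (9) gives
$$\mathbb E[|\hat\theta|^2;G]=\frac dn-\frac d{n^2}+\nu\big(\mathbb E[s^2h]+3\,\mathbb Eh^2-\mathbb Es^4\big)+O(\rho^5).\tag{11}$$

**The risks.** The function $\log\mathbb Ee^{ts}$ is even and has bounded sixth derivative. So the log-loss equals $\frac12|\theta|^2+c_4|\theta|^4+O(|\theta|^6)$ for an absolute real number $c_4$, and it is below $1$ at $\hat\theta$ on $G$. For both estimators,
$$|\hat\theta|^4\approx|a|^4,\qquad|\hat\theta|^6\approx0,\qquad\mathbb E|a|^4=\nu+O(\rho^6).$$
By (8) and (11), the two risks differ by $\nu/40+O(\rho^5)$.

Raising the sample size from $n$ to $N\le n+d/40$ lowers the leading term $d/(2n)$ by at most $d^2/(80n^2)$. It changes the other explicit terms by $O(\rho^6)$. The difference therefore stays positive when $n\ge Cd$.

For $R_k$, the event $G$ is invariant under a common rotation of the inputs, and $\hat\theta$ is equivariant. The risk is thus $k/(2d)$ times (11), plus $O(e^{-cn})=O(\rho^5/d)$. The same comparison applies. $\square$
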